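# Jaccard-weighted dense subgraph discovery with guarantees for any number of snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ graph snapshots, the Jaccard-weighted densest subgraphs problem asks for one subgraph per snapshot, maximizing the total density plus $\lambda$ times the sum of the pairwise Jaccard indices. The problem is NP-hard and has been approached with heuristics. We give approximation algorithms for which $k$ is part of the input.

For every fixed $\varepsilon>0$, we match in polynomial time the score of every solution with its Jaccard indices squared, up to $\varepsilon\lambda$ per pair. This gives a $(4/5-\varepsilon)$-approximation, also when only snapshots within a sliding window are compared.

We then minimize the loss, that is, the sacrificed density plus $\lambda$ times the sum of the Jaccard distances over all pairs. In quasi-polynomial time we obtain the ratio $2+\varepsilon$ in general, and the ratio $4/3+\varepsilon$ when the optimal loss is a sufficiently small fraction of $\lambda\binom k2$. Improving the exponent $2$ or the ratio $4/3$, even in time that is polynomial only for fixed $k$, would approximate uniform sparsest cut within a constant factor. A recent preprint shows that task to be NP-hard.

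## 1 Introduction

A community in a temporal network should be dense in each snapshot and should remain recognizable from one snapshot to another. Wickrama Arachchi and Tatti [1,2] combined these goals by selecting one node set per snapshot and rewarding both the densities and the pairwise Jaccard indices. They proved that the problem is NP-hard and designed two peeling heuristics. They left sliding windows and other density measures for future work.

Each goal is easy on its own. Taking the better of the individually densest subgraphs and one common subgraph attains half of the optimal score, and we know of no better guarantee in the literature. The difficulty is that the objective is a sum of about $k^2/2$ ratios with unrelated denominators. Guessing the denominators takes time exponential in $k$, and the datasets in [1] have up to 183 snapshots.

We ask how much similarity an efficient algorithm must give up. Our results are as follows.

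* **Squaring the Jaccard indices suffices.** For any number of snapshots and any window, we compete in polynomial time with the full density and the squared Jaccard indices of any solution, up to an arbitrarily small constant error per pair. This yields a $(4/5-\varepsilon)$-approximation (Proposition 3).
* **For small loss, the ratio is $4/3$.** If a persistent community exists, the optimal score is close to the ideal one, and the relevant quantity is their difference, which we call the loss. When all pairs are compared and the optimal loss is small, we approximate it within $4/3+\varepsilon$. The algorithm is quasi-polynomial in general. It is polynomial if $k$ is fixed or a small additive error is allowed (Proposition 4).
* **The exponent $2$ and the ratio $4/3$ are optimal**, unless uniform sparsest cut has a constant-factor approximation (Proposition 1).

The following example shows where $4/3$ comes from.

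*Example 1.* Take $k$ disjoint communities whose sizes are far apart. In snapshot $i$ they are all densest subgraphs, except that community $i$ is missing half of its members and its density is lower by $\lambda(k-1)/2$.

If all snapshots select community $t$, then snapshot $t$ loses this much density and is at Jaccard distance $1/2$ from the other snapshots. If they select different communities, at least $k-1$ pairs are disjoint. Either way the loss is at least $\lambda(k-1)$.

If nodes could be selected with weights, we could give every complete community the same total weight. For large $k$ the loss would drop to about $\frac34\lambda(k-1)$.

Our algorithms optimize over such weighted selections and then round them. The main tool (Lemma 2) finds the unknown denominators with a linear program that describes a few random nodes of the solution. Its error does not depend on the number of nodes, although each snapshot chooses among exponentially many sets.

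Section 2 defines the problems. Section 3 proves the lower bounds and Section 4 gives the algorithms. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Preliminary notation and problem definition

The input consists of simple graphs $G_i=(V,E_i)$ for $i\in[k]$, where $k\ge2$ and $n=|V|$, and a rational weight $\lambda>0$. For nonempty $S,T\subseteq V$, write

$$d_i(S)=\frac{|E_i(S)|}{|S|},\qquad J(S,T)=\frac{|S\cap T|}{|S\cup T|},\qquad \delta(S,T)=1-J(S,T).$$

Let $D_i$ be a densest subgraph of $G_i$, which can be found in polynomial time [3]. Put $\rho_i=d_i(D_i)$ and $r_i(S)=\rho_i-d_i(S)$.

A *window* $w\in[k-1]$ determines the compared pairs $P=\{(i,j): i<j\le i+w\}$. The problem of [1] is the *all-pairs* case $w=k-1$. Let $\Lambda=\lambda|P|$. For a sequence $\mathcal S=(S_1,\dots,S_k)$ of nonempty sets, define the *score* and the *loss* by

$$q(\mathcal S)=\sum_i d_i(S_i)+\lambda\sum_P J(S_i,S_j),\qquad 
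\ell(\mathcal S)=\sum_i r_i(S_i)+\lambda\sum_P\delta(S_i,S_j).$$

**Problem 1 (JWDS).** Maximize $q(\mathcal S)$.

**Problem 2 (Min-JWDS).** Minimize $\ell(\mathcal S)$.

Since $q+\ell=\sum_i\rho_i+\Lambda$, the two problems have the same optimal solutions. We write $\ell^*$ for the optimal loss.

A *weighted set* is a nonzero vector $z\in\mathbb R_{\ge0}^V$. Its size is $|z|=\sum_v z_v$, and its level sets are $z[t]=\{v:z_v>t\}$ for $t\ge0$. Using $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, define

$$e_i(z)=\sum_{uv\in E_i}\min(z_u,z_v),\qquad d_i(z)=\frac{e_i(z)}{|z|},\qquad J(z,z')=\frac{|z\wedge z'|}{|z\vee z'|}.$$

We extend $r_i$ and $\delta$ accordingly. The function $e_i$ is concave, and $\delta(z,z')=\|z-z'\|_1/|z\vee z'|$ is the weighted Jaccard metric. Each of $|z|$, $e_i(z)$, $|z\wedge z'|$ and $|z\vee z'|$ is the integral over $t$ of the same quantity for the level sets. In particular, $r_i(z)\ge0$.

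We write $x_+=\max(x,0)$ and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$. The averages $\mathbb E_i$ and $\mathbb E_{ij}$ are over independent uniform indices in $[k]$.

## 3 Computational complexity

For a graph $H$ with $N$ nodes and nonnegative rational edge weights, let

$$\sigma(H)=\min_{\emptyset\ne X\subsetneq V(H)}\frac{\mathrm{cut}(X)}{|X|(1-|X|/N)}.$$

This is $N$ times the value of the uniform sparsest cut. We call a task *SC-hard* if a polynomial-time algorithm for it would approximate $\sigma$ within some constant factor in polynomial time.

A recent preprint [4] proves that approximating uniform sparsest cut within any constant factor is NP-hard; see also the gap form in [5, Lemma 3]. Given that result, SC-hard tasks have no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Our reduction does not depend on the preprint.

**Proposition 1.** *Consider the all-pairs case.*

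*(a) For all $\varepsilon,\eta>0$ there is a fixed $k$ for which approximating Min-JWDS within $4/3-\varepsilon$ is SC-hard, even if $\ell^*\le\eta\Lambda$.*

*(b) For every $p\in[1,2)$ there are a fixed $k$ and $\varepsilon>0$ for which it is SC-hard to find $\mathcal S$ such that, for all sequences $\mathcal T$,*

$$q(\mathcal S)\ge\sum_i d_i(T_i)+\lambda\sum_PJ(T_i,T_j)^p-\varepsilon\Lambda .$$

*Proof.* Fix an integer $h\ge2$ and a small $\xi>0$, and let $a=1-1/h$. Choose integer constants in the following order:

$$k\ge1+2/\xi,\qquad b\ge\log_2(24/\xi),\qquad g\ge bk/\xi,\qquad C\ge48hgk/\xi .$$

It suffices to distinguish $\sigma(H)\le N$ from $\sigma(H)\ge CN$ when the weights are integers of size at most $CN^2$. Indeed, given a threshold $\tau$, replace each weight $c$ by $\min(\lfloor cN/\tau\rfloor,CN^2)$. Graphs with $\sigma\le\tau$ then fall in the first case, and graphs with $\sigma\ge(C+1)\tau$ fall in the second. A search over $\tau$ approximates $\sigma$ within a constant factor.

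*Construction.* We build one instance for each integer $1\le s\le N/2$. Set $\lambda=hgN$ and $\pi=a\lambda(k-1)$, which is an integer. Let $K_r$ be the clique on $r$ nodes with edge weights $CN$. For $t\in[k]$, let $F_t$ be the Cartesian product of $bt$ copies of $H$ and $b(k-t)$ copies of $K_s$.

The base graph of snapshot $i$ has as its nodes the disjoint union of the sets $V(F_t)\times[h]$. On part $t\ne i$ it is the Cartesian product $F_t\,\square\,K_h$. On part $i$ it is $F_i\,\square\,K_{h-1}$, and the nodes in $V(F_i)\times\{h\}$ are *unused*. Let $\Delta\ge CN$ be the largest weighted degree in the base graphs, and let $M=4(\Delta+2\pi+1)$.

To obtain $G_i$, replace each base node by a cloud of $M$ nodes, and each edge of weight $c$ by a $c$-regular bipartite graph between the two clouds. Unused clouds stay isolated. Inside each other cloud, add a regular graph so that the total degrees become $M-1$ in the parts $t\ne i$ and $M-1-2\pi$ in part $i$.

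These regular graphs exist because $M$ is even, and they have degree at least $3M/4$. Hence a subset $Y$ of a used cloud with $|Y|\le M/2$ sends at least $|Y|M/4\ge|Y|\Delta$ edges to the rest of the cloud.

Let $V_t$ be the nodes of part $t$, and let $V_{it}\subseteq V_t$ be those used in $G_i$. Thus $V_{it}=V_t$ for $t\ne i$, and $|V_{ii}|=a|V_i|$. The instance has polynomial size. We have $\rho_i=(M-1)/2$, and counting degrees gives

$$|S|\,r_i(S)=\tfrac12\mathrm{cut}_{G_i}(S)+\pi|S\cap V_{ii}|+\tfrac{M-1}2|S\cap (V_i\setminus V_{ii})|. \tag{1}$$

Selecting $V_2$ in the first snapshot and $V_1$ in the others shows that $\ell^*\le\lambda(k-1)=2\Lambda/k$.

*The case $\sigma(H)\le N$.* There is a set $X$ with $|X|\le N/2$ and $\mathrm{cut}(X)\le N|X|$. Consider the instance with $s=|X|$. Let $Y_t\subseteq V_t$ consist of the clouds whose $bt$ coordinates in $H$ all lie in $X$. The sets $Y_t$ have equal sizes.

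Put $T_i=\bigcup_t(Y_t\cap V_{it})$. Then $\mathrm{cut}_{G_i}(T_i)\le bkN|T_i|$, so (1) gives $r_i(T_i)\le bkN/2+\pi a/(k-1+a)$. Also, $\delta(T_i,T_j)=2(1-a)/k$ for $i\ne j$. By the choice of $k$ and $g$,

$$\sum_ir_i(T_i)\le(a^2+\xi)\lambda(k-1),\qquad \lambda\sum_P\delta(T_i,T_j)=(1-a)\lambda(k-1). \tag{2}$$

*The case $\sigma(H)\ge CN$.* We claim that, for every $s$ and every $\mathcal S$,

$$\ell(\mathcal S)\ge(1-\xi)\lambda(k-1). \tag{3}$$

For a graph $F$, the bound $\sigma(F)\ge CN$ says that $\mathrm{cut}(X)\ge CN|V(F)|\operatorname{Var}(\mathbf 1_X)$ for all $X$. This property passes to Cartesian products. To see this, apply it on every axis-parallel line, and use the fact that the variance on a product space is at most the sum of the expected coordinatewise variances. Therefore the used portion of every part of every base graph has $\sigma\ge CN$.

We may assume that $r_i(S_i)\le\lambda k$ for all $i$, as otherwise (3) holds. By (1), the cut $c_i$ of $S_i$ is at most $2\lambda k|S_i|$. Modify $S_i$ in three steps.

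1. Delete its unused nodes. By (1) there are at most $2\lambda k|S_i|/(CN)$ of them.
2. Round each cloud to empty or full by majority. Each changed node removes at least $\Delta$ cut edges inside its cloud on average and creates at most $\Delta$ outside. So the cut does not grow, and at most $c_i/(CN)$ nodes change.
3. Round each $V_{it}$ to empty or full by majority. Since $\sigma\ge CN$, at most $2c_i/(CN)$ nodes change.

In total, at most $8hgk|S_i|/C\le\xi|S_i|/6$ nodes change. The result is a nonempty union of sets $V_{it}$. Let $t_i$ be the largest index present. As $|V_{t+1}|\ge2^b|V_t|$, the other sets in the union have total size at most $2^{2-b}|V_{it_i}|$. Hence $\delta(S_i,V_{it_i})\le\xi/3$.

If the indices $t_i$ are not all equal, then at least $k-1$ pairs have $\delta(S_i,S_j)\ge1-2\xi/3$. If they all equal $t$, then (1) gives $r_t(S_t)\ge(1-\xi/3)\pi$, and the $k-1$ pairs containing $t$ have distance at least $1-a-2\xi/3$. Both cases give (3).

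*Conclusion.* For (a), take $h=2$ and require also $k\ge2/\eta$. In units of $\lambda(k-1)$, the bounds (2) and (3) are $3/4+\xi$ and $1-\xi$. For small $\xi$, running a $(4/3-\varepsilon)$-approximation for every $s$ separates the two cases.

For (b), choose $h$ so that $a>p-1$, and let $\varepsilon=\xi/k$. We have $1-J^p\le p(1-J)$. By (2), in the first case the output for some $s$ has loss at most $a^2+p(1-a)+2\xi$ in the same units. Since

$$a^2+p(1-a)=1-(1-a)(1+a-p)<1,$$

this is below $1-\xi$ for small $\xi$. ∎

## 4 Algorithms

We first show how to round weighted sets and how to optimize over them. We then apply these tools to the score and to the loss. All algorithms are deterministic.

### 4.1 Rounding weighted sets

We combine Charikar's level-set rounding [6] with correlated sampling in the style of Broder [7] and of Kleinberg and Tardos [8].

**Lemma 1.** *Given weighted sets $z^1,\dots,z^k$, we can find in polynomial time a sequence $\mathcal S$ with*

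$$q(\mathcal S)\ge\sum_id_i(z^i)+\lambda\sum_PJ(z^i,z^j)^2 .$$

*Proof.* Let $Z_i=\{(v,t):0\le t<z^i_v\}$. In each round, draw $(v,t)$ uniformly from the union of the regions $Z_i$ of the unassigned snapshots. Assign $S_i=z^i[t]$ to every unassigned $i$ with $(v,t)\in Z_i$.

We track a potential. A snapshot contributes $d_i(z^i)$ while it is unassigned, and $d_i(S_i)$ afterwards. A pair in $P$ contributes $\lambda J(z^i,z^j)^2$ while both members are unassigned, $\lambda J(S_i,S_j)$ if both were assigned in the same round, and $0$ otherwise.

Given that the point lies in $Z_i$, the threshold has density $|z^i[t]|/|z^i|$. So the expected value of $d_i(S_i)$ is $d_i(z^i)$.

For two unassigned snapshots, let $I(t)$ and $U(t)$ be the sizes of the intersection and the union of their level sets. Given that the point lies in $Z_i\cup Z_j$, their expected new contribution is

$$\lambda\,\frac{\int I^2/U}{\int U}\ \ge\ \lambda\Big(\frac{\int I}{\int U}\Big)^2=\lambda J(z^i,z^j)^2,$$

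by the Cauchy–Schwarz inequality.

Hence some outcome of the round does not decrease the potential. There are $O(kn^2)$ distinct outcomes, so we can select the best one. After at most $k$ rounds all snapshots are assigned, and the potential is then at most $q(\mathcal S)$. ∎

This already gives a constant ratio for the loss from a single small linear program.

**Proposition 2.** *For any window, Min-JWDS has a polynomial-time $4$-approximation.*

*Proof.* Minimize $\sum_i(\rho_i-e_i(x^i))+2\lambda\sum_P\|x^i-x^j\|_1$ over probability vectors $x^i$, and apply Lemma 1. For probability vectors we have $1-J(x,y)^2\le2\delta(x,y)\le2\|x-y\|_1$, so the resulting loss is at most the value of the program. The uniform distributions on $T$ and $T'$ are at $\ell_1$-distance

$$2-\frac{2|T\cap T'|}{\max(|T|,|T'|)}\le2\delta(T,T').$$

So that value is at most $4\ell^*$. ∎

### 4.2 Convex programs with labels

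To do better, we must handle the denominators. We will record them approximately in one short label per snapshot, so that the problem becomes convex once the labels are known.

A *labelled program* has a finite set $\Omega$ and $Q$ labels, one of which is called $0$. A solution gives each $i\in[k]$ a label $a_i$ and a probability vector $x^i$ on $\Omega$, lying in a polytope $\mathcal K_{a_i}$. Its cost is

$$\mathbb E_i\,U_i^{a_i}(x^i)+\mathbb E_{ij}\,W_{ij}^{a_ia_j}(x^i,x^j).$$

The functions $U$ and $W$ are convex and are defined for all probability vectors. They and the polytopes are given by linear programs. We require that $W_{ii}=0$, and that each $W$ takes values in $[0,K]$ and is $K$-Lipschitz in each argument for the $\ell_1$ norm.

The next lemma uses the conditioning method of [9,10,11]. We need an error that is independent of $|\Omega|$, and that shrinks with the fraction of nonzero labels.

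**Lemma 2.** *Let $p\in[0,1]$, and let $F^*$ be the least cost of a solution with at most $pk$ nonzero labels. For every integer $m\ge1$, we can find a solution, with no restriction on its labels, of cost at most*

$$F^*+20Kp\sqrt{\ln(eQ/p)/m}.$$

*The time is $(kQ|\Omega|)^{O(m)}$ times a polynomial in the size of the program. For $p=0$ the error term is zero.*

*Proof.* We optimize over the joint laws of $m+1$ observations $O_h=(I_h,A_h,X_h)$, $0\le h\le m$. Each observation consists of an index in $[k]$, a label, and an element of $\Omega$. We impose three linear conditions:

* the observations are exchangeable;
* each $I_h$ is uniform and independent of the tuple of all other observations;
* $\Pr[A_0\ne0]\le p$.

For $0\le h<m$, write $Y_h=(O_1,\dots,O_h)$. For a value $y$ of $Y_h$, let $x_{ia}$ be the law of $X_{h+1}$ given $Y_h=y$, $I_{h+1}=i$ and $A_{h+1}=a$. Let $x_{ia|jb}$ be its law given also $I_0=j$ and $A_0=b$. Put

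$$p_{ia}=\Pr[A_{h+1}=a\mid Y_h=y,\ I_{h+1}=i],$$

$$p_{iajb}=\Pr[A_{h+1}=a,\ A_0=b\mid Y_h=y,\ I_{h+1}=i,\ I_0=j].$$

The notation suppresses $h$ and $y$. We require $x_{ia}\in\mathcal K_a$ whenever it is defined, and we minimize

$$\Phi=\frac1m\sum_{h=0}^{m-1}\mathbb E_{y}\Big[\mathbb E_i\sum_ap_{ia}U_i^a(x_{ia})+\mathbb E_{ij}\sum_{a,b}p_{iajb}W_{ij}^{ab}(x_{ia|jb},x_{jb|ia})\Big].$$

Every term has the form $|u|f(u/|u|)$, where the vector $u\ge0$ is linear in the joint law and $f$ is one of the given convex functions. Homogenizing the descriptions of the functions and the polytopes therefore gives a linear program of the stated size.

A solution $(a_i,x^i)$ with at most $pk$ nonzero labels gives a feasible law of the same cost: draw the observations independently, with $A_h=a_{I_h}$ and $X_h\sim x^{I_h}$. Hence the optimum satisfies $\Phi\le F^*$.

To round, draw $h$ uniformly and draw $y$ from the law of $Y_h$. Independently for each $i$, draw the label $a$ with probability $p_{ia}$ and set $x^i=x_{ia}$. The expected cost of the terms $U$ is the same as in $\Phi$. To compare the terms $W$, define

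$$\epsilon_h=\mathbb E_y\mathbb E_{ij}\sum_{a,b}\big\|p_{iajb}\,x_{ia|jb}-p_{ia}p_{jb}\,x_{ia}\big\|_1 .$$

Under the same average and sum, $|p_{iajb}-p_{ia}p_{jb}|$ totals at most $\epsilon_h$. Consequently $p_{iajb}\|x_{ia|jb}-x_{ia}\|_1$ totals at most $2\epsilon_h$, and by exchangeability so does $p_{iajb}\|x_{jb|ia}-x_{jb}\|_1$. Replace first the two arguments of $W$ and then its weight. For a given $h$, this increases the cost by at most $5K\epsilon_h$.

It remains to bound $\epsilon_h$. Let $\mu$ be the law of $(Y_h,I_0,A_0,O_{h+1})$. Let $\nu$ be obtained from $\mu$ by making $A_0$ and $O_{h+1}$ conditionally independent given $(Y_h,I_0)$. The first two conditions give $\epsilon_h=\|\mu-\nu\|_1$.

The Kullback–Leibler divergence of $\mu$ from $\nu$ is the mutual information $\kappa_h=\mathrm I(A_0;O_{h+1}\mid Y_h,I_0)$. By the chain rule,

$$\sum_{h=0}^{m-1}\kappa_h\le \mathrm H(A_0)\le p\ln(eQ/p).$$

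The laws $\mu$ and $\nu$ agree after summing over $A_0$. So their distance on $\{A_0=0\}$ is at most their distance on $\{A_0\ne0\}$. The latter event has mass at most $p$ under both laws. The Cauchy–Schwarz inequality and the standard bound $\sum(\sqrt\mu-\sqrt\nu)^2\le\kappa_h$ give

$$\epsilon_h\le2\sum_{A_0\ne0}|\sqrt\mu-\sqrt\nu|\,(\sqrt\mu+\sqrt\nu)\le4\sqrt{p\kappa_h}.$$

Averaging over $h$ proves the bound in expectation. To derandomize, try all $h$ and $y$, and fix the labels one at a time by conditional expectations. ∎

### 4.3 Maximizing the score

**Proposition 3.** *For every fixed $\varepsilon\in(0,1)$, with $k$ and $w$ part of the input, we can find in polynomial time a sequence $\mathcal S$ such that every sequence $\mathcal T$ satisfies*

$$q(\mathcal S)\ge\sum_id_i(T_i)+\lambda\sum_PJ(T_i,T_j)^2-\varepsilon\Lambda . \tag{4}$$

*Consequently, JWDS has a polynomial-time $(4/5-\varepsilon)$-approximation for any window.*

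*Proof.* Fix $\zeta>0$ with $1/\zeta$ an integer. We first prove (4) with the error $93\zeta\lambda k^2$ in place of $\varepsilon\Lambda$.

*The program.* Let $\Omega=V$ and $N=2\zeta^{-3}$. A label $a$ consists of an integer $c_a\in\{0,\dots,N-1\}$ and a vector $\omega_a$ of $\zeta^{-2}$ signs. With this label, any probability vector $x$ is allowed, and it represents the weighted set $s_ax$, where $s_a=(1+\zeta)^{c_a}$. Define

$$\hat J_{ab}=(\zeta^2\langle\omega_a,\omega_b\rangle)_+,\qquad u_{ab}(x,y)=\frac{|s_ax\wedge s_by|}{s_a+s_b}\in[0,\tfrac12].$$

Let $U_i^a(x)=2(\rho_i-e_i(x))/(\lambda k)$. For compared pairs, in both orders, let

$$W_{ij}^{ab}(x,y)=1-\hat J_{ab}^2+8\Big(\frac{\hat J_{ab}}{1+\hat J_{ab}}-u_{ab}(x,y)\Big)_+ ,$$

and let $W_{ij}=0$ for the other pairs. Since $u_{ab}$ is concave, this is a labelled program with $K=8$.

We have $J(s_ax,s_by)=u/(1-u)$ for $u=u_{ab}(x,y)$. The function $(u/(1-u))^2$ is increasing and $8$-Lipschitz on $[0,1/2]$. Thus $W\ge1-J(s_ax,s_by)^2$ for compared pairs. It follows that $\lambda k^2/2$ times the cost of a solution is at least

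$$\sum_ir_i(z^i)+\lambda\sum_P\big(1-J(z^i,z^j)^2\big),$$

where $z^i$ are the weighted sets that it represents.

*Encoding $\mathcal T$.* Let $x^i$ be uniform on $T_i$. We choose the labels at random.

For each sign coordinate, independently, order $V$ at random and give every node an independent uniform sign. Snapshot $i$ receives the sign of the first node of $T_i$, as in [7,12]. The product of the signs of $i$ and $j$ has mean $J_{ij}=J(T_i,T_j)$. A variance bound gives $\mathbb E|\hat J_{a_ia_j}-J_{ij}|\le\zeta$.

For the integer part of the label, add a common uniform shift to $\lfloor\log_{1+\zeta}|T_i|\rfloor$ and reduce modulo $N$. If $J_{ij}\ge\zeta$, the two rounded logarithms differ by at most $2\zeta^{-2}$. So the reduction preserves their difference with probability at least $1-\zeta$. In that event, the nonzero entries of $z^i$ and $z^j$ are within a factor $1+\zeta$ of each other, and $J(z^i,z^j)\ge J_{ij}-\zeta$. Hence $\mathbb E(J_{ij}-J(z^i,z^j))_+\le2\zeta$. This bound also holds when $J_{ij}<\zeta$.

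The map $t\mapsto t/(1+t)$ is increasing and $1$-Lipschitz, so

$$\mathbb E\,W_{ij}\le1-J_{ij}^2+2\zeta+8\cdot3\zeta .$$

Some choice of labels is at least as good as the average. Apply Lemma 2 with $p=1$ and the constant $m=\lceil\zeta^{-2}\ln(eQ)\rceil$, and then apply Lemma 1. The total error is at most $(26+160)\zeta\lambda k^2/2=93\zeta\lambda k^2$.

*Windows.* Cut the snapshots into consecutive blocks of length $B=\lceil2w/\varepsilon\rceil\le3w/\varepsilon$, with possibly shorter blocks at the ends. The best offset separates at most $\varepsilon|P|/2$ compared pairs. Solve each block separately. Since $|P|\ge wk/2$, the errors within the blocks total at most

$$93\zeta\lambda Bk\le558\zeta\Lambda/\varepsilon.$$

Taking $\zeta\le\varepsilon^2/1116$ proves (4).

*The ratio.* Return the better of $\mathcal S$ and a constant sequence, whose score is at least $\Lambda$. Let $\mathcal T$ be optimal. Since $J^2+1/4\ge J$ and $q(\mathcal T)\ge\Lambda$, the returned score is at least

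$$\tfrac45q(\mathcal S)+\tfrac15\Lambda\ge\tfrac45\big(q(\mathcal T)-\varepsilon\Lambda\big)\ge\tfrac45(1-\varepsilon)\,q(\mathcal T).\qquad ∎$$

### 4.4 Minimizing the loss

In this subsection all pairs are compared. We normalize by setting

$$R_i=\frac{2r_i}{\lambda k},\qquad L(z^1,\dots,z^k)=\mathbb E_iR_i(z^i)+\mathbb E_{ij}\,\delta(z^i,z^j).$$

For ordinary sets, $L=2\ell/(\lambda k^2)$.

Lemma 1 may double small distances, so we need a different rounding. It draws one threshold from a central weighted set. Each snapshot then takes either its level set or its own densest subgraph. We first analyze this choice for a single snapshot.

**Lemma 3.** *Let $z,z^0$ be weighted sets with $|z^0|=1$. Draw $t$ with density $|z^0[t]|$, and let $A=z[t]$ and $T=z^0[t]$. Put $c=\min\{2,\,R_i(A)+2\delta(A,T)\}$, with $c=2$ if $A$ is empty. Then*

$$\mathbb E\,c\le\tfrac43\big(R_i(z)+2\delta(z,z^0)\big).$$

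*Proof.* Let $s=|z|$ and $\theta=\min\{1,\,4|A|/(3s|T|)\}$. Then

$$c\le\theta R_i(A)+2\big(1-\theta J(A,T)\big),\qquad \mathbb E\,\theta R_i(A)\le\tfrac43R_i(z).$$

Write $\alpha=|z\wedge z^0|$, $B=s-\alpha$ and $U=|z\vee z^0|=1+B$. It suffices to show that $G=\mathbb E\,\theta J(A,T)$ satisfies $3UG\ge4\alpha-U$. Below, fractions with a zero numerator are read as zero.

Let $a=|A\cap T|/|T|$ and $b=|A\setminus T|/|T|$. Then $\mathbb Ea=\alpha$, $\mathbb Eb\le B$ and $J(A,T)=a/(1+b)$. Put $\alpha_1=\mathbb E[a;\theta=1]$ and $\mu=1-\alpha_1\ge\Pr[\theta<1]$. We can write $\mathbb E[a;\theta<1]=\tau\mu$ with $\tau\in[0,1]$, and then $s=U-(1-\tau)\mu$.

When $\theta<1$ we have $\theta J(A,T)\ge4a^2/(3s)$, because $(a+b)/(1+b)\ge a$. Applying the Cauchy–Schwarz inequality on each of the two events gives

$$G\ge\frac{\alpha_1^2}{\alpha_1+B}+\frac{4\tau^2\mu}{3s}.$$

Now use $4\alpha-U=(3\alpha_1-B)+(4\tau-1)\mu$ and $U/s\ge1+(1-\tau)\mu/U$. We obtain

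$$3UG-(4\alpha-U)\ \ge\ \frac{B\big(B-\alpha_1(2-3\alpha_1)\big)}{\alpha_1+B}+\mu\Big((2\tau-1)^2+\frac{4\tau^2(1-\tau)\mu}{U}\Big).$$

If $B\ge\alpha_1(2-3\alpha_1)$, both terms are nonnegative. Otherwise $B<\alpha_1(2-3\alpha_1)\le1/3$, so $U<4/3$. In that case the first term is at least

$$-\frac{\alpha_1(2-3\alpha_1)^2}{4}\ge-\frac{3\mu-1}{12}\ge-\frac{3}{16}\mu^2 .$$

With $v=\min(\tau,1-\tau)$, the second term is at least

$$\mu^2\big((1-2v)^2+\tfrac32v^2\big)\ge\tfrac3{11}\mu^2.$$

So the sum is nonnegative. ∎

From now on, $\gamma>0$ is a sufficiently small constant with $1/\gamma$ an integer. The constants in $O(\gamma)$ are absolute.

Suppose that weighted sets $z^1,\dots,z^k$ have normalized loss $L\le\gamma^3$. One of them, the *pivot* $z^0$, satisfies $\mathbb E_i\delta_i\le L$, where $\delta_i=\delta(z^i,z^0)$. Scale all vectors by a common factor so that $|z^0|=1$. Call $i$ *core* if $\delta_i\le\gamma$, and an *outlier* otherwise. The fraction of outliers is at most $L/\gamma$. For core $i$ and $j$,

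$$1-\gamma\le|z^i|\le|z^i\vee z^0|\le\frac1{1-\gamma},\qquad|z^i\vee z^j|\le1+O(\gamma). \tag{5}$$

**Lemma 4.** *Given weighted sets with normalized loss $L\le\gamma^3$, we can find in polynomial time a sequence $\mathcal S$ with $L(\mathcal S)\le(4/3+O(\gamma))L$.*

*Proof.* Draw $t$ as in Lemma 3. Let $T=z^0[t]$ and $A_i=z^i[t]$, and let $c_i$ be the quantity in that lemma for $z^i$. Put

$$x_i=\frac{|A_i\triangle T|}{|T|},\qquad x_{ij}=\frac{|A_i\triangle A_j|}{|T|},\qquad y_i=\frac{|A_i|}{|T|}R_i(A_i),$$

with $y_i=0$ if $A_i$ is empty. By (5), core indices satisfy

$$\mathbb E_tx_i\le2\delta_i,\qquad \mathbb E_tx_{ij}\le(1+O(\gamma))\,\delta(z^i,z^j),\qquad \mathbb E_ty_i\le(1+O(\gamma))R_i(z^i). \tag{6}$$

Call $i$ *steady* if it is core and $x_i\le\gamma$. Steady snapshots take $S_i=A_i$. Any other snapshot takes $A_i$ if $c_i<2$, and $D_i$ otherwise.

Let $\nu$ be the fraction of unsteady snapshots, and let $\bar x=\mathbb E_i[x_i;\text{core}]$. Then $\nu\le(L+\bar x)/\gamma$, so $\mathbb E_t\bar x\le2L$ and $\mathbb E_t\nu\le3L/\gamma$. Call $t$ *good* if $\bar x\le\gamma^2$. A threshold is good with probability at least $1-2\gamma$, and then $\nu\le2\gamma$.

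For each pair with an unsteady member, use the triangle inequality through $T$. Since $\delta(A_j,T)\le x_j$, we get

$$L(\mathcal S)\le\frac{\mathbb E_i[y_i;\text{steady}]+\mathbb E_{ij}[x_{ij};\text{both steady}]}{1-\gamma}+\mathbb E_i[c_i;\text{unsteady}]+2\nu\bar x. \tag{7}$$

Next we claim that $c_i\le\frac43(y_i+2x_i)$. This is clear if $x_i\ge1$ or $|A_i|\ge\frac34|T|$. Otherwise, let $\theta=4|A_i|/(3|T|)$, so that $\frac43(1-x_i)\le\theta<1$. Then

$$c_i\le\theta(R_i(A_i)+2x_i)+2(1-\theta)\le\tfrac43y_i+2\big(1-\tfrac43(1-x_i)^2\big)\le\tfrac43(y_i+2x_i),$$

where the last step is $(2x_i-1)^2\ge0$.

Moreover, $x_{ij}\ge x_i-x_j$ implies

$$\mathbb E_{ij}[x_{ij};\text{both core, exactly one steady}]\ge2(1-\nu)\,\mathbb E_i[x_i;\text{core and unsteady}]-2\nu\bar x .$$

Substituting these two bounds into (7) shows that, for good $t$,

$$L(\mathcal S)\le\big(\tfrac43+O(\gamma)\big)\big(\mathbb E_i[y_i;\text{core}]+\mathbb E_{ij}[x_{ij};\text{both core}]\big)+\mathbb E_i[c_i;\text{outlier}]+O(\gamma^2)\nu. \tag{8}$$

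The right side is nonnegative for every $t$, and we bound its expectation. The core terms are handled by (6), and the last term contributes $O(\gamma)L$. For an outlier $i$ we use Lemma 3 together with

$$\mathbb E_j[\delta(z^i,z^j);j\text{ core}]\ge(1-L/\gamma)\delta_i-L\ge(1-2\gamma^2)\delta_i .$$

This charges $2\delta_i$ to the pairs consisting of $i$ and a core snapshot, in both orders. No term of $L$ is charged twice, so the expectation is at most $(4/3+O(\gamma))L$.

Conditioning on $t$ being good costs a factor of at most $1/(1-2\gamma)$. There are only $O(kn)$ distinct thresholds, and we try them all. ∎

It remains to find weighted sets with a small *relative* error. Here the dependence on $p$ in Lemma 2 is essential.

**Proposition 4.** *For every fixed $\varepsilon>0$ there are $\eta>0$ and an algorithm for all-pairs Min-JWDS that runs in time $\mathsf N^{O(\log k)}$ on inputs of size $\mathsf N$ and returns $\mathcal S$ with*

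$$\ell(\mathcal S)\le(4/3+\varepsilon)\,\ell^*\ \text{ if }\ell^*\le\eta\Lambda,\qquad\qquad \ell(\mathcal S)\le(2+\varepsilon)\,\ell^*\ \text{ always}.$$

*If an additive error $\beta\Lambda$ is also allowed, for any fixed $\beta>0$, the time is polynomial in $\mathsf N$.*

*Proof.* Choose $\gamma$ small in terms of $\varepsilon$, and let $\eta=\gamma^4$. We compute two solutions and return the better one.

The first comes from (4) with error at most $\varepsilon\eta\Lambda$. Since $1-J^2\le2(1-J)$, its loss is at most $2\ell^*+\varepsilon\eta\Lambda$. This settles the case $\ell^*>\eta\Lambda$. So assume that an optimal sequence $\mathcal T$ has $L=L(\mathcal T)\le\gamma^4$.

*The program.* Let $\Omega$ be $V$ with one dummy element added. A probability vector $x$ represents $z=x|_V/\gamma$, so any $z\ge0$ with $|z|\le1/\gamma$ can be represented.

The nonzero labels are the pairs $(s,h)$ of multiples of $\gamma^2$ with $s\in[\gamma,1/\gamma]$ and $h\in[0,1]$. The label $0$ has $s=1-\gamma$. Each label imposes the constraint $|z|\ge s$ and has the cost

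$$U_i(z)=\frac{2(\rho_i|z|-e_i(z))}{\lambda ks}=\frac{|z|}sR_i(z).$$

For $i\ne j$, define

$$W_{ij}(z,z')=\begin{cases}\|z-z'\|_1/(1-\gamma)&\text{if both labels are }0,\\[2pt] h+2\big(\|z-z'\|_1-h|z\vee z'|\big)_+&\text{if the labels are }0\text{ and }(s,h),\\[2pt] 1&\text{if both labels are nonzero.}\end{cases}$$

The middle function is convex, because its inner expression equals $(1-h/2)\|z-z'\|_1-h(|z|+|z'|)/2$. So this is a labelled program with $K=O(1/\gamma)$ and $Q=O(\gamma^{-5})$.

A vector with label $0$ has size at least $1-\gamma\ge1/2$. Hence $W_{ij}\ge\delta(z,z')$ on solutions, in all three cases. The cost of any solution is therefore at least the normalized loss of its weighted sets.

*Encoding $\mathcal T$.* Choose a pivot $T_0$ as above, and write $\delta_{ij}=\delta(T_i,T_j)$.

* A core snapshot gets $z^i=\mathbf 1_{T_i}/|T_0|$ and the label $0$.
* An outlier with $\delta_i\le1-\gamma$ gets $z^i=\mathbf 1_{T_i}/|T_0|$, whose size lies in $[\gamma,1/\gamma]$. Its label is $|z^i|$ rounded down and $\delta_i$ rounded up.
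* Any other outlier gets $z^i=\mathbf 1_{T_i}/|T_i|$ and the label $(1,1)$.

By (5), the terms $U_i$ and the terms $W_{ij}$ of core pairs are at most $1+O(\gamma)$ times the corresponding terms of $L$. Pairs of outliers cost at most $(L/\gamma)^2\le\gamma L$ in total.

Now let $i$ be an outlier with label $(s,h)$, and let $j$ be core. Then $\delta_i\le h\le(1+2\gamma)\delta_i$, and the triangle inequality gives

$$W_{ij}\le h+4\delta_j/\gamma\le(1+2\gamma)\delta_{ij}+O(\delta_j/\gamma).$$

The last terms total $O(L^2/\gamma^2)=O(\gamma)L$. Thus the encoding has cost at most $(1+O(\gamma))L$, and its fraction $p$ of nonzero labels is at most $L/\gamma$.

*Solving and rounding.* Apply Lemma 2 for each $p\in\{0,1/k,\dots,1\}$ and keep the cheapest result. A suitable $m=O(\gamma^{-6}\log(k/\gamma))$ makes the error at most $\gamma^2p$. For the correct $p$, this is at most $\gamma L$. We obtain weighted sets with normalized loss at most $(1+O(\gamma))L\le\gamma^3$, and Lemma 4 gives the ratio $4/3+O(\gamma)$.

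For the last claim, we may assume $\beta\le\gamma^4$. Replace each $p$ by $\max(p,\beta)$. The constant $m=O(\gamma^{-6}\log(1/(\beta\gamma)))$ now suffices, and the error in Lemma 2 is at most $\gamma L+\gamma^2\beta$. After rounding, the additional loss is at most $\gamma^2\beta\lambda k^2\le\beta\Lambda$. ∎

## 5 Related work

**Dense subgraphs in several snapshots:** The closest work is [1] and its journal version [2], which also treats hard Jaccard constraints. Selecting one common subgraph is polynomial for the sum of the densities [13]. Charikar, Naamad and Wu [14] study the approximability of other aggregates. Our function $e_i$ and the use of level sets come from Charikar's linear program [6].

**Correlated rounding:** The sampling in Lemma 1 is the weighted form of MinHash [7,12], and it is also the rounding of Kleinberg and Tardos [8]. Here the sample selects an entire level set, which produces the second factor of $J$. Balancing such a rounding against a constant solution follows Langberg, Rabani and Swamy [15].

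**Dense constraint problems:** Rounding by conditioning is due to Barak, Raghavendra and Steurer [9] and to Raghavendra and Tan [10]. Brandão and Harrow [11] observed that the information bound for non-signalling distributions needs a small alphabet on only one side. Lemma 2 applies their idea to labels and sampled nodes, and adds convex costs and the sharper bound for rare labels.

**Hardness from expansion:** Manurangsi [16] used hidden non-expanding sets to prove hardness for dense subgraphs with a size constraint. Rashkovits [17] reduces from a cut gap derived from [4] to densest $k$-subgraph, also using clouds and equalized degrees. In our reduction the Jaccard terms take the role of the size constraint.

## 6 Concluding remarks

We showed that JWDS has a polynomial-time $(4/5-\varepsilon)$-approximation for any number of snapshots and any window. Assuming the hardness of sparsest cut, we also determined two thresholds in the all-pairs case. The best exponent in (4) is $2$. For small loss, the best ratio attainable by an algorithm that is polynomial for each fixed $k$ is $4/3$.

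The algorithms apply unchanged to triangle density [18]. One replaces $e_i(z)$ by the sum of $\min(z_u,z_v,z_x)$ over the triangles $uvx$. This function is still concave, and it is still the integral of the counts over the level sets.

Three questions remain open.

1. We have not shown that $4/5$ is the best ratio for the score.
2. Without the small-loss assumption, our bounds for Min-JWDS are $4/3$ and $2+\varepsilon$. We conjecture that $4/3$ is the right constant.
3. For unbounded $k$ and no additive error, our polynomial-time ratio for the loss is $4$. We do not know whether the quasi-polynomial time in Proposition 4 is necessary.

The exponents in Propositions 3 and 4 are large, so Proposition 2 is the natural starting point for an implementation.
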